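# Sharing Timed Commitment Solvers across Auctions with Different Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed commitments let a blockchain auction open its bids without the bidders' help, and aggregation lets one chain of squarings open all bids with the same deadline. A platform, however, runs many auctions that close at different times. How much squaring must it buy to open each of them on time and none of them early?

We study $n$ equally spaced deadlines and independently generated commitments with at most $k$ time locks each. Let $w$ be the least integer with $\binom{k+w}{k}>n$. We give a protocol that uses $w$ machines and $w(n+1)-\binom{k+w}{k+1}\le kn^{1+1/k}$ deadline intervals of squaring, compared with $n(n+1)/2$ for one chain per deadline. It is private in the random oracle model, assuming linear-rate strong sequential squaring, composite residuosity, and a key-homomorphic puncturable PRF. We prove matching lower bounds in a generic group model with ideal aggregation, for solvers that make few successful equality tests. For fixed $n,k$ and vanishing timing slack, the number of machines is optimal and the work is optimal up to a factor $1+o(1)$. With slack up to half an interval, the order $kn^{1+1/k}$ remains optimal for $k\le\frac1{12}\log_2 n$.

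## 1 Introduction

A sealed bid on a blockchain must stay secret for a while and then become public, even if its owner disappears. Timed commitments [2,3] achieve this by letting anyone recover the bid through a long chain of squarings, and several auction protocols are built on them [4,6]. Li et al. [1] observed that someone has to pay for this computation. They aggregate the bids of one auction into a single puzzle and buy its solution from competing solvers. Batchable puzzles [7,8] offer the same saving with shorter commitments.

All bids in an aggregate appear when its chain ends. Two auctions with different deadlines therefore seem to need two chains, since merging them would delay one or expose the other. Abadi et al. [10] noted this limitation. They avoid it by having one party generate a single sequence of linked puzzles. For bidders who commit independently, the following question remains:

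*How much computation does it take to open many auctions, each at its own deadline?*

The answer sets the bill that any outsourcing market must cover. Suppose that auctions start together and one is due in each minute of the next day. One aggregate per deadline needs 1,440 machines and 1,037,520 machine-minutes. With four time locks per commitment, our protocol needs 12 machines and 12,924 machine-minutes of squaring.

Write $x_+=\max(x,0)$ and define

$$
w(n,k)=\min\Big\{w:\binom{k+w}{k}>n\Big\},\qquad
C(n,k)=\sum_{i\ge0}\Big(n+1-\binom{k+i}{k}\Big)_+ .
$$

With $w=w(n,k)$, the sum equals $w(n+1)-\binom{k+w}{k+1}$. Since $\binom{k+w}{k}\ge(1+w/k)^k$, we have $w(n,k)\le kn^{1/k}$ and $C(n,k)\le kn^{1+1/k}$. Our contributions are as follows.

1. We construct commitments with at most $k$ nested locks that can enter a chain already in progress. A fixed timetable serves every posting time and deadline among $n$ epochs, using $w(n,k)$ machines and $C(n,k)$ epochs of squaring. We prove privacy in the random oracle model from the assumptions named in the abstract (Theorems 1 and 2).

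2. We prove both quantities asymptotically optimal in a generic model, for fixed $n,k$, vanishing slack and few successful tests (Theorem 3). The model allows any number of auxiliary group elements, any relations among them, and any adaptive pattern of multiplications. The proof turns a solver that works too little into an attack that opens some bid early.

3. In the same model, we prove a lower bound that tolerates imprecise deadlines and growing $n$ and $k$ (Theorem 4). For slack up to half an epoch and $k\le\frac1{12}\log_2n$, it matches the protocol up to a constant factor.

The individual locks come from Dujmovic et al. [8], and binomial schedules are classical [16–19]. The main new step is to show that algebraic manipulation of the commitments cannot beat such a schedule. Related work is discussed in Appendix C.

## 2 Model

The security parameter is $\lambda$. All parameters and running times are polynomial in $\lambda$, and adversaries may be non-uniform.

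### 2.1 Auctions with Different Deadlines

Time is divided into epochs $1,\dots,n$, each long enough for $\Delta$ sequential squarings. Boundary $t$ is the end of epoch $t$, and boundary $0$ is the start.

**Platform.** The platform runs a trusted setup and publishes parameters $pp$. As in [1], its contract gives each bid a distinct index $i\in[M]$.

**Bidder.** A bidder posts a commitment at a boundary $a$ for an auction with deadline $b>a$. She uses only public information and her own coins, and she does not act again.

**Solver.** The solver must open each bid by its deadline. Its *work* is the number of group multiplications it performs, which is the quantity priced in [1].

An adversary may preprocess $pp$ for any polynomial time and use polynomially many processors. Its clock starts when the commitment is posted.

### 2.2 The Generic Lock Model

Our lower bounds use a generic model in the style of Maurer [12]. Elements of a finite abelian group $G$ are held in opaque registers. A multiplication or division takes one step, and any number may run in parallel. We call both operations multiplications. All other computation takes no time, for solvers and adversaries alike.

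**Definition 1 (Commitment with $k$ locks).** A commitment consists of a public part and at most $k$ locks. Each lock has a *key* in $G$ and a *content*. The public part and the contents are arbitrary lists of bits, group elements, and locks of the same commitment. One designated lock contains the bid.

**Definition 2 (Test).** A party may submit a register $X$, a list of distinct locks that it has seen, and nonzero integers $c_1,c_2,\dots$ with $|c_i|\le2^\lambda$. Let $x_1,x_2,\dots$ be the keys of these locks. If $X=\prod_i x_i^{c_i}$, the test *succeeds*, and the party receives all these keys and contents. Otherwise it learns only that the test failed. Tests are stateless and take no time.

The empty list gives an ordinary equality test. Lists may mix locks from different commitments, so aggregation is free and unlimited. For example, the puzzle of [1] is idealized by a public element $u$ and one lock with key $u^{2^T}$. We require the solver to open no lock twice; it can instead divide by a key it already holds.

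**Definition 3 (Slack).** Consider $n$ independent commitments posted at time $0$, the $j$-th with deadline $j\Delta$. A scheme and its solver have *slack* $\ell$ if, except with negligible probability:

1. the solver opens the bid lock of every commitment $j$ by time $j\Delta$;
2. no adversary given commitment $j$ opens its bid lock by time $j\Delta-\ell$.

We write $q$ for a bound on the solver's number of successful tests, and put

$$E=q(q+\lambda).$$

Failed tests are not counted. Our bounds need $E$ to be small relative to the delays. This holds for long epochs whenever the number of successful tests does not grow with $\Delta$.

## 3 Shared Opening Protocol

### 3.1 The Timetable

A *word* is a nonempty, nondecreasing sequence of at most $k$ positive integers. Exactly $\binom{k+i}{k}-1$ words have last letter at most $i$.

Select the $n$ words with the smallest last letters, preferring shorter words in a tie. This set is closed under taking nonempty prefixes. Sort it lexicographically, with larger letters first and each word before its extensions. Number the words $1,\dots,n$, and give the empty word the number $0$. Let $\mathrm{par}(t)$ be the number of word $t$ with its last letter removed.

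*Chain $t$* runs from boundary $\mathrm{par}(t)$ to boundary $t$, on the machine named by the last letter of word $t$. For $n=5$ and $k=2$, the timetable is as follows.

| Chain | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Word | 2 | 22 | 1 | 12 | 11 |
| Interval | $[0,1]$ | $[1,2]$ | $[0,3]$ | $[3,4]$ | $[3,5]$ |

**Lemma 1.** *No machine runs two chains at once. The timetable uses at most $w(n,k)$ machines, and its chains have total length at most $C(n,k)$ epochs.*

The proof is in Appendix B.1.

The *route* from $a$ to $b$ is $a=t_0<t_1<\dots<t_s=b$, where $t_1,\dots,t_s$ are the members of $b,\mathrm{par}(b),\mathrm{par}(\mathrm{par}(b)),\dots$ that exceed $a$. We have $s\le k$, and chain $t_l$ runs throughout $[t_{l-1},t_l]$.

### 3.2 Nested Aggregatable Commitments

We use a key-homomorphic puncturable PRF $F$ with keys in $\mathbb Z_P$, domain $[M]$, and values in a group of large prime order $P$. It satisfies $F(\kappa+\kappa',i)=F(\kappa,i)F(\kappa',i)$. A punctured key $\kappa\{i\}$ allows one to compute $F(\kappa,i')$ for every $i'\ne i$, while $F(\kappa,i)$ remains pseudorandom. Dujmovic et al. [8] construct such a PRF from pairings, with punctured keys whose size is independent of $M$.

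Let $H$ be a random oracle. Let $\mathbb J_N$ be the subgroup of $\mathbb Z_N^*$ with Jacobi symbol $1$. Figure 1 gives the scheme.

> **Setup.** Choose a product $N>MP$ of two safe primes and a generator $g$ of $\mathbb J_N$. Publish $N$, $g$, the PRF parameters, and $h_d=g^{2^{d\Delta}}\bmod N$ for $d\in[n]$. Erase the factors.
>
> **Header$(i,d)$.** Sample $r\in[N^2]$ and $\kappa\in\{0,\dots,P-1\}$. Set
> $$u=g^r\bmod N,\qquad v=(h_d^{\,r})^N(1+N)^\kappa\bmod N^2.$$
> Output the header $Z=(u,v,\kappa\{i\})$ and the secret $K=F(\kappa,i)$.
>
> **Commit$(i,a,b,\mathit{bid})$.**
> 1. Compute the route $t_0,\dots,t_s$ from $a$ to $b$.
> 2. For $l\in[s]$, independently sample $(Z_l,K_l)\leftarrow\mathrm{Header}(i,t_l-t_{l-1})$.
> 3. Let $Z_{s+1}$ be the bid, padded to the length of a header.
> 4. Output $Z_1$ and $B_l=H(K_l)\oplus Z_{l+1}$ for $l\in[s]$.

**Fig. 1.** A commitment with one lock for each leg of its route.

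### 3.3 The Solver

Every chain starts with value $1$. The solver runs Figure 2 at each boundary.

> **Phase 1: Opening (boundary $t\ge1$).** Let $X$ be the value of chain $t$, and let $I$ index the headers that entered it. Compute
> $$\bar\kappa=\frac{\big(X^{-N}\prod_{i\in I}v_i\bmod N^2\big)-1}{N}.$$
> For each $i\in I$, compute the secret $F(\bar\kappa,i)\big/\prod_{i'\in I\setminus\{i\}}F(\kappa_{i'},i)$ from the punctured keys. Use it to unmask the next header or the bid.
>
> **Phase 2: Aggregation.** For each newly posted or unmasked header, multiply its element $u$ into the chain that ends at the next point of its route.
>
> **Phase 3: Squaring.** Square every running chain $\Delta$ times modulo $N$.

**Fig. 2.** Shared opening.

**Theorem 1 (Correctness and cost).** *Given $m\le M$ honestly formed commitments, the solver recovers each bid at its deadline boundary. It uses at most $w(n,k)$ squaring machines and $C(n,k)\Delta$ chain squarings. Phases 1 and 2 take $(km^2+n)\,\mathrm{poly}(\lambda)$ operations in total, independently of $\Delta$.*

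**Theorem 2 (Timed privacy).** *Assume strong sequential squaring at rate $\alpha$, decisional composite residuosity, and the security of $F$. There is a polynomial $\gamma(\lambda)$, independent of $\Delta$, with the following property in the random oracle model. If $\alpha\Delta\ge\gamma$, a commitment posted at $a$ with deadline $b$ hides its bid from preprocessing adversaries of online depth less than $\alpha(b-a)\Delta-k\gamma$.*

Appendix A states the assumptions and proves both theorems. For $n=1440$, the costs are as follows.

| Locks $k$ | 1 | 2 | 4 | 7 |
|---|---|---|---|---|
| Machines | 1,440 | 53 | 12 | 6 |
| Epochs of squaring | 1,037,520 | 50,138 | 12,924 | 7,359 |

The timetable can be repeated every $n$ epochs with the same setup. A commitment that lives for at most $n$ epochs then needs at most $2k$ locks, by joining two routes at the restart.

## 4 Cost-Optimal Opening

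This section works in the generic lock model. We first record what the protocol achieves there.

**Proposition 1.** *Let $\Delta>n$, and let $G$ have a hidden random $\lambda$-bit prime order. There is a scheme with $k$ locks, slack $n^2+1$ and $q\le n$. Its solver has work at most $C(n,k)\Delta$ and performs at most $w(n,k)$ multiplications per step.*

The proof is in Appendix B.2.

### 4.1 Protocol Optimality

A solver need not follow a timetable. It could place a commitment in several chains with different exponents, recombine the chains later, or cancel terms using hints supplied by the bidders. The next theorem shows that these options do not reduce the leading cost.

**Theorem 3.** *Fix $n$ and $k$. In the generic lock model, consider a scheme with $k$ locks and slack $\ell$, where $\ell+E=o(\Delta)$. Except with negligible probability, its solver has work at least*

$$(1-o(1))\,C(n,k)\,\Delta,$$

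*and performs at least $w(n,k)$ multiplications in some step.*

In this regime, one-lock commitments thus require essentially a full chain per deadline. At the other extreme, a single machine suffices only if $k\ge n$.

The proof is in Appendices B.3–B.6. For each commitment, an adversary simulates the solver and runs ahead of it wherever possible. Privacy forces the solver to keep up with this adversary at the deadline, and this yields at most $k$ distinguished times, called *marks*. A determinant argument shows that commitments whose next marks all differ need separate squaring capacity. The marks therefore behave like the routes of a timetable, and we count those routes.

### 4.2 Impossibility of Linear Work with Few Locks

The next bound allows $n$ and $k$ to grow, and it allows slack of an epoch or more.

**Theorem 4.** *In the generic lock model, consider a scheme with $k$ locks and slack $\ell$. Put*

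$$\varepsilon=\frac{\max(\Delta,\ \ell+E)}{n\Delta}.$$

*If $\varepsilon\le2^{-12k}$, then, except with negligible probability, the solver has work at least*

$$2^{-18}\,k\,\varepsilon^{-1/k}\cdot n\Delta .$$

The proof is in Appendix B.7.

Here $n\Delta$ is the cost of opening the last auction alone. When $\ell,E\le\Delta/2$ and $k\le\frac1{12}\log_2n$, the bound is $\Omega(kn^{1+1/k}\Delta)$. This matches Proposition 1 for $\Delta\ge2n(n+\lambda)$. Since $kn^{1/k}\ge\ln n$, it also rules out work $O(n\Delta)$ in this range of $k$. The bound weakens as the slack grows, as one expects: imprecise deadlines can be rounded to fewer epochs.

## 5 Conclusion and Future Directions

A few nested locks let independent auctions share most of their opening cost. In the generic lock model, with fixed $n,k$, precise deadlines and few successful tests, the optimal cost is asymptotically $C(n,k)$ epochs on $w(n,k)$ machines.

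The lower bounds do not cover non-generic constructions, such as those using obfuscation. With slack comparable to an epoch, we also leave $k>\frac1{12}\log_2n$ open. Our correctness theorem concerns honestly formed commitments; a deployment would need validity proofs for the headers, as in [1]. Finally, it remains to design payments when one chain serves several auctioneers.

# Appendix

## A Security Analysis of Nested Commitments

In this appendix, time means circuit depth. A random oracle call is charged at least the depth of a lookup in a table of earlier calls, so simulating the oracle does not slow an adversary.

**Assumption 1 (Strong sequential squaring at rate $\alpha$).** For every polynomial $T\ge\Delta$, no polynomial-size adversary that preprocesses $(N,g,T)$ and has online depth at most $\alpha T$ distinguishes $(u,u^{2^T})$ from $(u,y)$ with non-negligible advantage. Here $u,y$ are independent and uniform in $\mathbb J_N$.

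This is the assumption of [5] with a depth bound linear in $T$.

**Assumption 2 (Decisional composite residuosity [20]).** For uniform $y\in\mathbb Z_N^*$, the value $y^N\bmod N^2$ is computationally indistinguishable from a uniform element of $\mathbb Z_{N^2}^*$.

*Proof of Theorem 1.* By induction on the boundaries, a header made for a leg of $d_i$ epochs enters its chain exactly $d_i$ epochs before that chain ends. The final value is therefore

$$X=\prod_{i\in I}u_i^{2^{d_i\Delta}}=\prod_{i\in I}h_{d_i}^{\,r_i}\pmod N .$$

An $N$-th power modulo $N^2$ depends only on its base modulo $N$. Hence $X^{-N}\prod v_i=1+N\sum\kappa_i\pmod{N^2}$. Since $\sum\kappa_i<N$, we get $\bar\kappa=\sum\kappa_i$. The indices are distinct, so key homomorphism gives every secret.

Lemma 1 bounds the machines and squarings. Opening a chain takes $O(|I|^2)$ PRF evaluations. Each set $I$ has size at most $m$, and their sizes sum to at most $km$. ∎

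*Proof of Theorem 2.* **One header.** We claim that a preprocessing adversary cannot compute $K$ from a header of length $d$ in depth $\alpha d\Delta-\gamma/2$, except with negligible probability. Choose $\gamma/2$ larger than the depth needed to assemble a header from $(u,y)$ and check the answer.

The element $u$ is statistically close to uniform, and $h_d^{\,r}=u^{2^{d\Delta}}$. By Assumption 1, we may replace the latter by a uniform $y\in\mathbb J_N$. The reduction computes $h_1,\dots,h_n$ during preprocessing.

Next apply Assumption 2, conditioned on the publicly computable Jacobi symbol. It lets us replace $y^N$ by a uniform element of $\{z\in\mathbb Z_{N^2}^*:z\bmod N\in\mathbb J_N\}$. This set is invariant under multiplication by $1+N$, so $v$ becomes independent of $\kappa$. The security of $F$ proves the claim.

**Nested headers.** The secrets $K_l$ are independent and unpredictable. We may thus assume that they are distinct and are not queried during preprocessing. Put $T_l=\alpha(t_l-t_{l-1})\Delta-\gamma$. Let $Q_l$ be the time of the first query to $K_l$, or $\infty$ if there is none, and let $Q_0=0$. Call that query *premature* if $Q_l<Q_{l-1}+T_l$.

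Suppose that, with non-negligible probability, the earliest premature query is to $K_l$ for some fixed $l$. None of $K_l,\dots,K_s$ is queried before it.

A reduction guesses this query and the time $\min(Q_{l-1},Q_l)$, losing a polynomial factor. It generates the first $l-1$ headers and chooses every $B_{l'}$ uniformly. It programs $H(K_{l'})=B_{l'}\oplus Z_{l'+1}$ for $l'<l-1$. During preprocessing, it runs the adversary up to the guessed time.

The reduction then receives a challenge header $Z_l$ and sets $H(K_{l-1})=B_{l-1}\oplus Z_l$. For $l=1$, it hands over the header directly. It runs for another $T_l$ units of depth and outputs the guessed query. The simulation is exact until one of $K_l,\dots,K_s$ is queried, so this contradicts the claim.

Hence, except with negligible probability, $Q_s\ge\sum_lT_l\ge\alpha(b-a)\Delta-k\gamma$. Until $K_s$ is queried, the adversary's view is independent of the bid. ∎

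## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

Chain $t$ runs in epoch $e$ exactly when $\mathrm{par}(t)<e\le t$. Write word $t$ as $\pi d$, where $d$ is its last letter. By the ordering, either $e=t$, or word $e$ begins with $\pi d'$ for some $d'>d$.

In the first case, $d$ is the last letter of word $e$. In the second case, $d$ is smaller than that letter, and $\pi$ is the longest prefix of word $e$ whose letters are at most $d$. Thus $e$ and $d$ determine $t$, and no machine is used twice in an epoch.

It also follows that the number of chains in epoch $e$ is at most the last letter of word $e$. Exactly $(n+1-\binom{k+i}{k})_+$ selected words have last letter greater than $i$. The last letters therefore have maximum $w(n,k)$ and sum $C(n,k)$. ∎

### B.2 Proof of Proposition 1

Put $\Delta'=\Delta-n$, and publish a generator $g$ and $h_d=g^{2^{d\Delta'}}$. For leg $l$, of length $d_l$, the bidder samples $r_l\in[2^{3\lambda}]$. She sets $u_l=g^{r_l}$ and creates a lock with key $h_{d_l}^{\,r_l}$. Lock $l$ contains $u_{l+1}$ and the next lock, or the bid. The public part is $u_1$ and the first lock.

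In each epoch, the solver spends $n$ steps on aggregation, one multiplication at a time, and $\Delta'$ steps on squaring. It then opens the finishing chain with one test. Its work is at most $C(n,k)\Delta'+n^2\le C(n,k)\Delta$.

For privacy, simulate the adversary with exponents represented as integer linear forms in $1,r_1,r_2,\dots$. Their coefficients have polynomially many bits, and hence polynomially many prime factors. A formally false test is therefore true with negligible probability over the group order and the $r_l$.

A formally true test that first opens lock $l$ needs a coefficient of $r_l$ of absolute value at least $2^{d_l\Delta'}$. This takes at least $d_l\Delta'$ steps after $u_l$ is received. So bid $j$ cannot be opened before time $j\Delta'\ge j\Delta-n^2$. ∎

### B.3 Running Ahead of the Solver

From now on $\lambda$ is sufficiently large. Fix an execution of the solver, stopped at time $n\Delta$. Number its successful tests in order. Test $i$ submits the register $X_i$ at time $r_i$, and we set $r_0=0$.

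A *source* is a group element that the solver holds at time $0$ or receives from a lock. Let $r(z)$ be the time at which source $z$ is received. Every register is a formal product of powers of sources.

Fix a commitment $j$. Let $\mathbf a(X)$ be the exponent vector of $X$ on the sources that belong to commitment $j$. By induction on $t$, every register held at time $t$ satisfies

$$\sum_z|\mathbf a(X)_z|\,2^{r(z)}\le2^t. \tag{1}$$

We define integers $\beta_i$ that describe how early an adversary can reproduce test $i$. Set $\beta_0=0$. For a source $z$ of $j$, set $\beta(z)=0$ if it is public, and $\beta(z)=\beta_i$ if test $i$ releases it. Put

$$\|\mathbf a\|=\sum_z|\mathbf a_z|\,2^{\beta(z)}.$$

Let $R_i$ be the real span of the vectors $\mathbf a(X_{i'})$, over tests $i'<i$ that open no lock of $j$. Define

$$\nu_i=\min_{\rho\in R_i}\|\mathbf a(X_i)-\rho\|,\qquad
\beta_i=\min\{\beta\in\mathbb Z:\ \beta\ge\beta_{i-1},\ 2^\beta\ge\nu_i\}.$$

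The recursion is well defined because $X_i$ and $R_i$ involve only sources released before test $i$. By (1) and induction, $\beta_i\le r_i$. These quantities depend on $j$, which we show as a superscript when needed.

**Lemma 2.** *There is an adversary that receives commitment $j$ and samples the other commitments and the solver's coins itself. If test $i$ of the resulting execution opens a lock of $j$, the adversary opens that lock by time $\beta_i+E$.*

*Proof.* **Tables.** Call the elements outside commitment $j$ *foreign*. The adversary knows all of them during preprocessing, including the keys of the other commitments. It tabulates their repeated squares up to a sufficiently large polynomial length. Online, it repeatedly squares each element of $j$ from the moment it receives it, and keeps all results.

For a test on $X$, divide $X$ formally by the prescribed powers of the foreign keys. Let $\hat{\mathbf a}$ be the resulting exponent vector over all elements, foreign or not. The outcome can be found by evaluating $\hat{\mathbf a}$ and testing it against the listed locks of $j$. If a successful test lists no lock of $j$, its vector represents the identity. We call it a *relation*.

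**Finding the next success.** Suppose that the first $i-1$ successes and their replies are known. The adversary runs the solver symbolically, answering every later test with failure. This gives a polynomial list of candidates. The true $i$-th success is the first candidate that would succeed.

Let $\tilde{\mathbf a}_{i'}$ be the stored vectors of the earlier relations. For each candidate, linear programming finds real numbers $\mu_{i'}$ that minimize $\|\hat{\mathbf a}-\sum\mu_{i'}\tilde{\mathbf a}_{i'}\|$, where the norm ignores foreign coordinates. The adversary stores

$$\tilde{\mathbf a}=\hat{\mathbf a}-\sum_{i'}\lfloor\mu_{i'}\rfloor\,\tilde{\mathbf a}_{i'}.$$

This integer vector represents the same group element as $\hat{\mathbf a}$. The stored relations, restricted to $j$, still span $R_i$. For the true success we therefore have

$$\|\tilde{\mathbf a}_i\|\le2^{\beta_i}+\sum_{i'<i}\|\tilde{\mathbf a}_{i'}\|,
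\qquad\text{and by induction}\qquad
\|\tilde{\mathbf a}_i\|\le2^{\beta_i+i-1}. \tag{2}$$

Once the required squares exist, the adversary evaluates each candidate by a product tree, in $O(\log\lambda)$ steps, and tests it.

**Avoiding waits.** The adversary does not wait for earlier candidates to fail. At level $i$, it provisionally accepts the earliest candidate seen to succeed and starts level $i+1$. If an earlier candidate later succeeds, it accepts that one and discards all higher levels. It keeps at most $q$ levels and stops at time $n\Delta+E$.

Let each evaluation last at least one step. Then at most one replacement is made per step, namely at the lowest level that changes. Bounds (1) and (2) also hold for provisional histories. The linear programs thus have polynomial size, and each level adds polynomially many bits to the foreign exponents. The adversary runs in polynomial total time.

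**Timing.** We show by induction that the first $i$ true successes are permanently accepted by time $\beta_i+i(q+\lambda)$. Each source $z$ of $j$ needed for test $i$ is available by time $\beta(z)+(i-1)(q+\lambda)$. By (2), its exponent has absolute value at most $2^{\beta_i-\beta(z)+q}$.

All required squares are therefore ready by time $\beta_i+(i-1)(q+\lambda)+q$. The earlier levels are settled by then, and the product tree takes at most $\lambda$ further steps. No earlier candidate succeeds, so this acceptance is permanent. Finally, $i(q+\lambda)\le E$. ∎

Let $f(j)$ be the test that opens bid $j$, and let $\sigma\ge\ell+E$ be an integer. The execution in Lemma 2 has the honest distribution. Definition 3 and a union bound show that, except with negligible probability,

$$j\Delta-\sigma<\beta^j_{f(j)}\le r_{f(j)}\le j\Delta\qquad\text{for every }j. \tag{3}$$

The rest of the argument is deterministic and applies to every execution satisfying (3).

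### B.4 Distinct Marks Require Separate Work

The *lag* of test $i$ for commitment $j$ is $r_i-\beta^j_i$. Fix integers $\theta\ge\sigma$ and $D\ge3\theta$. Call $j$ *separated* if every test that opens a lock of $j$ has lag at most $\theta$ or at least $D$.

For separated $j$, a *tight opening* is a test $i\le f(j)$ that opens a lock of $j$ and has lag at most $\theta$. Its *witness* is the least $i^*\ge0$ with $\beta_{i^*}=\beta_i$. Its *mark* is the time $r_{i^*}$. Thus

$$r_i-\theta\le\beta_i=\beta_{i^*}\le r_{i^*}\le r_i. \tag{4}$$

If the mark is positive, then $i^*\ge1$ and $\beta_{i^*}>\beta_{i^*-1}$. The definition of $\beta_{i^*}$ and (4) then give

$$\nu_{i^*}>2^{\beta_{i^*}-1}\ge2^{r_{i^*}-\theta-1}. \tag{5}$$

A separated commitment has at most $k$ marks, in nondecreasing order. By (3), test $f(j)$ is tight, and the last mark lies in $(j\Delta-\sigma,j\Delta]$.

**Lemma 3.** *Let $y\ge0$ be an integer. Suppose that $p$ separated commitments have their first marks after $y$ at times $t_1<\dots<t_p$, with $t_1\ge y+2D$. Then the solver completes at least $p(D-2\theta)$ multiplications during $(y+D,y+2D]$.*

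*Proof.* Put $t_0=y+D$, and name the commitments $j_1,\dots,j_p$ in the given order. Let $i_s$ be the witness of the first tight opening of $j_s$ whose mark exceeds $y$. Then $r_{i_s}=t_s$, and so $i_1<\dots<i_p$.

**One functional per commitment.** Fix $s$, and use the notation of Appendix B.3 for $j_s$. A tight opening before test $i_s$ has mark at most $y$. By (4), it occurs by time $y+\theta<t_0$. Since $j_s$ is separated, we obtain:

$(*)$ Every test before $i_s$ that opens a lock of $j_s$ after time $t_0$ has lag at least $D$.

By linear programming duality, there is a linear functional $\phi_s$ such that

$$|\phi_s(\mathbf a)|\le\|\mathbf a\|,\qquad \phi_s(R_{i_s})=0,\qquad \phi_s(\mathbf a(X_{i_s}))=\nu_{i_s}.$$

Write $\phi_s(X)$ for $\phi_s(\mathbf a(X))$. Obtain $\psi_s$ from $\phi_s$ by setting to zero its coefficients on sources received after $t_0$.

By $(*)$, every source of $j_s$ received after time $t_0$ and before test $i_s$ has $\beta(z)\le r(z)-D$. Hence (1) gives

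$$|\phi_s(X_i)-\psi_s(X_i)|\le2^{r_i-D}\qquad(i\le i_s). \tag{6}$$

Now take $i=i_{s'}$ with $s'<s$. If test $i$ opens no lock of $j_s$, then $\mathbf a(X_i)\in R_{i_s}$ and $\phi_s(X_i)=0$. Otherwise, $R_i\subseteq R_{i_s}$ and $(*)$ give $|\phi_s(X_i)|\le\nu_i\le2^{r_i-D}$. In both cases, (6) yields

$$|\psi_s(X_{i_{s'}})|\le2^{t_{s'}-D+1}\qquad(s'<s). \tag{7}$$

**A triangular matrix.** Let $\Psi(X)=(\psi_1(X),\dots,\psi_p(X))$. By (6) and (7), we can write $\Psi(X_{i_s})=A_s+\eta_s$ with the following properties. Coordinate $s$ of $A_s$ is $\nu^{j_s}_{i_s}$, its later coordinates are zero, and $\|\eta_s\|_\infty\le2^{t_s-D+1}$. By (5),

$$\det(A_1,\dots,A_p)\ge\prod_{s=1}^p2^{t_s-\theta-1}. \tag{8}$$

**Growth of determinants.** Let $V_t$ contain $\Psi(X)$ for every register created by time $t$, together with $2^{t_0}$ times each standard basis vector. Let $\mathrm{vol}(t)$ be the largest absolute determinant of $p$ vectors from $V_t$. By (1), all entries in $V_{t_0}$ have absolute value at most $2^{t_0}$. Thus $\mathrm{vol}(t_0)\le p^p2^{pt_0}$.

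A multiplication adds the sum or difference of two existing vectors, so it at most doubles the largest determinant. A source received after $t_0$ adds the zero vector. If $W$ multiplications are completed in $(t_0,t_0+D]$, then

$$\mathrm{vol}(t_0+D)\le2^Wp^p2^{pt_0}.$$

Only $t_s-t_0-D$ further steps pass before test $i_s$. So $\Psi(X_{i_s})$ is a linear combination of $V_{t_0+D}$ whose absolute coefficients sum to at most $2^{t_s-t_0-D}$. Using the scaled basis vectors, $\eta_s$ is such a combination with sum at most $2p\cdot2^{t_s-t_0-D}$. Multilinearity gives

$$\det(A_1,\dots,A_p)\le2^Wp^p2^{pt_0}\prod_{s=1}^p\big(3p\cdot2^{t_s-t_0-D}\big).$$

Comparison with (8) yields $W\ge p\,(D-\theta-\log_2(6p^2))$. Finally, $p\le n$ and $\log_2(6n^2)\le\lambda\le\theta$. ∎

### B.5 Counting Routes

The next lemma is a form of the classical binomial tradeoff [16–18]. We include a proof of the version we need.

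**Lemma 4.** *For each $j\in[m]$, fix an increasing sequence of integers from $0$ to $j$ with at most $k$ legs. For $e\in[m]$, let $S_e$ be the set of endpoints $t'$ of all legs $(t,t')$ with $t<e\le t'$. Then*

$$\sum_e|S_e|\ge C(m,k)\qquad\text{and}\qquad\max_e|S_e|\ge w(m,k).$$

*Proof.* Endpoints persist: if $t\in S_e$ and $e\le e'\le t$, then $t\in S_{e'}$.

Fix $j$, with sequence $t_0,t_1,\dots$. Start at $g_0=0$. While $g_i<j$, let $g_{i+1}$ be the largest member of $S_{g_i+1}$ that is at most $j$. The sequence of $j$ supplies such a member.

We have $g_i\ge t_i$ by induction: either $g_i\ge t_{i+1}$ already, or $t_{i+1}\in S_{g_i+1}$. The process therefore reaches $j$ in at most $k$ moves.

Record the letters $d_{i+1}=1+|\{t\in S_{g_i+1}:t>j\}|$. By persistence, they are nondecreasing. They are also at most $|S_j|$, since $S_j$ contains $j$ and every counted endpoint. The resulting word determines $j$, because $g_{i+1}$ is the $d_{i+1}$-th largest member of $S_{g_i+1}$.

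Consequently, for every $d\ge0$, at most $\binom{k+d}{k}-1$ indices $j$ have $|S_j|\le d$. This gives the bound on the maximum. Summing $|\{j:|S_j|>d\}|$ over $d$ gives the other bound. ∎

**Lemma 5.** *Take $m$ separated commitments with last marks $\tau_1<\dots<\tau_m$, and set $\tau_0=0$. Choose integers $y_e$ with $\tau_{e-1}\le y_e\le\tau_e-2D$. Let $W_e$ be the work during $(y_e+D,y_e+2D]$. Then*

$$\sum_eW_e\ge(D-2\theta)\big(C(m,k)-m\big).$$

*If no interval $(y_e,y_e+2D)$ contains a mark, then*

$$\sum_eW_e\ge(D-2\theta)\,C(m,k)\qquad\text{and}\qquad\max_eW_e\ge(D-2\theta)\,w(m,k).$$

*Proof.* Map each time $t$ to $\pi(t)=|\{e:y_e<t\}|$. This map is nondecreasing, with $\pi(0)=0$ and $\pi(\tau_e)=e$. Apply it to $0$ and the marks of each commitment, and delete repetitions. This gives sequences as in Lemma 4.

Each member of $S_e$ is the image of some commitment's first mark after $y_e$. Distinct members come from distinct times, and hence from distinct commitments. A member greater than $e$ comes from a time after $y_{e+1}\ge y_e+2D$. Lemma 3 thus gives $W_e\ge(|S_e|-1)(D-2\theta)$.

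If $(y_e,y_e+2D)$ contains no mark, the member $e$ may be counted too. Lemma 4 completes the proof. ∎

### B.6 Proof of Theorem 3

Put $\sigma=\ell+E$, and fix an integer $\Lambda>2n$. Over all commitments, the lock openings give at most $nk$ lags. One of the disjoint intervals $(\Lambda^s\sigma,\Lambda^{s+1}\sigma)$, for $0\le s\le nk$, therefore contains none of them. Let $\theta$ and $D$ be its endpoints. All commitments are separated, and $D=o(\Delta)$.

In epoch $e$, consider the points $y=(e-1)\Delta+iD$ with $i\ge0$ and $(i+3)D\le\Delta$. Each satisfies $\tau_{e-1}\le y\le\tau_e-2D$, and their windows $(y+D,y+2D]$ are disjoint.

Discard a point if $(y,y+2D)$ contains a mark. Each mark discards at most two points, so at least $\Delta/D-3-2nk$ remain in every epoch. Let $y_e$ be a remaining point whose window has the least work. By Lemma 5, the total work is at least

$$\Big(\frac\Delta D-3-2nk\Big)(D-2\theta)\,C(n,k)=\Big(1-\frac2\Lambda-o(1)\Big)C(n,k)\,\Delta .$$

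Since $\Lambda$ is arbitrarily large, the first assertion follows.

For the second, let $w=w(n,k)\le n$. By Lemma 5, some window of $D$ steps contains at least $(1-2/\Lambda)wD>(w-1)D$ multiplications. One of its steps contains at least $w$. ∎

### B.7 Proof of Theorem 4

Put $\sigma=\max(\Delta,\ell+E)=\varepsilon n\Delta$. Consider the $2k$ intervals $(3^s\sigma,3^{s+1}\sigma)$, for $0\le s<2k$. The lags of one commitment's openings meet at most $k$ of them. Some interval is thus avoided by at least $n/2$ commitments. Let its endpoints be $\theta$ and $D=3\theta\le9^k\sigma$. Those commitments are separated.

Let $c=\lceil3D/\Delta\rceil\le4D/\Delta$. List the separated commitments by deadline and keep every $c$-th one. Call them $j_1<\dots<j_m$, and put $j_0=0$. The hypothesis on $\varepsilon$ gives $n\Delta\ge8D$, so

$$m\ge\Big\lfloor\frac{n\Delta}{8D}\Big\rfloor\ge\frac{n\Delta}{16D},
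\qquad
m^{1/k}\ge\frac{\varepsilon^{-1/k}}{144}\ge24. \tag{9}$$

Take $y_e=j_{e-1}\Delta$. Then $\tau_{e-1}\le y_e$ and $\tau_e>j_e\Delta-\sigma\ge y_e+2D$. The windows are disjoint, so Lemma 5 bounds the work below by $\frac D3\,(C(m,k)-m)$.

For $1\le i\le km^{1/k}/8$, (9) implies

$$\binom{k+i}{k}\le\big(3(1+i/k)\big)^k\le\big(m^{1/k}/2\big)^k\le m/2 .$$

There are at least $km^{1/k}/12$ such integers $i$, and each contributes at least $m/2$ to $C(m,k)$. The term $i=0$ contributes $m$. Hence $C(m,k)-m\ge km^{1+1/k}/24$. By (9), the work is at least

$$\frac D3\cdot\frac k{24}\cdot\frac{n\Delta}{16D}\cdot\frac{\varepsilon^{-1/k}}{144}\ \ge\ 2^{-18}\,k\,\varepsilon^{-1/k}\,n\Delta .\qquad∎$$

## C Related Work

**Aggregated opening.** Malavolta and Thyagarajan [5] introduced homomorphic time-lock puzzles and also considered combining puzzles of different hardness. Packing is used for auctions in [1,6]. Srinivasan et al. [7] obtain unbounded batching from obfuscation, and Dujmovic et al. [8] obtain short puzzles from pairings or lattices. Our headers and Phase 1 follow [8]. These works reduce the cost of opening one batch, whereas we count the cost of meeting many deadlines.

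**Puzzles with several release times.** Hiding each puzzle behind its predecessor is the technique of Abadi and Kiayias [9], extended to unequal intervals and delegation in [10]. There the work is linear, but one party generates the sequence. Chvojka et al. [11] also serve many release times with one computation. Their delays run from the publication of the parameters, so they do not give secrecy against unrestricted polynomial preprocessing. Our contribution on this side is to arrange independently generated sequences so that they share chains.

**Lower bounds.** Rotem and Segev [13] and Katz et al. [14] bound the depth of repeated squaring in idealized models. We know of no earlier bound on total work that depends on the number of deadlines and locks. The determinant potential in Lemma 3 is Morgenstern's [15]. Adding scaled basis vectors to handle a nearly triangular system resembles the regularized determinant arguments for eluder dimension [22]. The reduction of exponents in Lemma 2 is Babai's rounding [21].

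**Binomial schedules.** Tradeoffs between the number of legs and the number of overlapping intervals appear in dynamic data structures [16], checkpointing [17], and virtual path layouts [18]. Dinitz et al. [19] prove the order $kn^{1+1/k}$ for the weight of depth-$k$ trees on a line when $k<\log n$. Lemmas 1 and 4 belong to this tradition. Lemmas 2 and 3 show that the same tradeoff governs solvers in the generic lock model, even when their computation has no prescribed chain or route structure.
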